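# Efficient Signal Strength Estimation in Logistic Regression with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study logistic regression without intercept, with centered Gaussian covariates whose covariance matrix is unknown and unrestricted. There are $n$ covariate vectors in dimension $p$, with $n/p\to\delta>1$. A positive fraction of them, possibly all, are labeled. We find the exact asymptotic minimax variance for estimating the signal strength $\kappa$, at every fixed $\kappa>0$ and whether or not the data are separable. The variance is an explicit function of four one-dimensional integrals. The lower bound holds for all estimators, and it is attained by one generalized ridge fit followed by a closed-form correction. The formula gives the exact value of unlabeled covariates. It also shows that the optimal variance grows like $\kappa^{-2}$ for weak signals and like $\kappa^{6}$ for strong ones.

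## 1. Introduction

Let $X_1,\dots,X_n$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^p$, with binary responses
$$\mathbb P(Y_i=1\mid X_i)=\rho'(X_i^\top\beta_*),\qquad \rho(u)=\log(1+e^u).$$
The signal strength is $\kappa=(\beta_*^\top\Sigma\beta_*)^{1/2}$. When $p$ is proportional to $n$, the maximum likelihood estimator (MLE) has bias and variance factors that depend on $\kappa$ (Sur & Candès, 2019). Correcting for them requires an estimate of $\kappa$.

ProbeFrontier (Sur & Candès, 2019) and SLOE (Yadlowsky et al., 2021) supply one when the MLE exists. Li & Liu (2026) treat separable data with unknown $\Sigma$. They fit a ridge estimator weighted by the sample covariance on two halves of the data, and prove consistency for $n/p>2$ under an identifiability assumption. They compare the efficiency of the three methods by simulation. They leave open why estimation becomes hard for very weak and very strong signals.

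Behind these comparisons lies a basic question: how accurately can $\kappa$ be estimated when $\Sigma$ is unknown? Classical efficiency theory does not answer it. The nuisance parameter has order $n^2$ coordinates, and neither $\beta_*$ nor $\Sigma$ can be estimated consistently. We answer the question in the following setting.

**Standing assumptions.** All $n$ covariate vectors are observed, and $Y_i$ is observed for $i\le\varepsilon n$. The matrix $\Sigma$ is any positive definite matrix. With $\delta=n/p$, the triple $(\kappa,\delta,\varepsilon)$ converges to a point of $(0,\infty)\times(1,\infty)\times(0,1]$. Statistics use the finite-sample values of the triple, and limit laws use its limit.

The case $\varepsilon=1$ is the model of Li & Liu. When $\varepsilon<1$, there may be fewer labels than dimensions.

### 1.1. Contributions

**First**, we find the efficiency bound. For an explicit function $\mathcal V=\mathcal V(\kappa,\delta,\varepsilon)$, given in (5), and all $0<k_1<k_2<\infty$,
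$$\lim_{n\to\infty}\ \inf_{\check\kappa}\ \sup_{(\beta_*,\Sigma):\,k_1\le\kappa\le k_2} n\,\mathbb E(\check\kappa-\kappa)^2=\max_{k_1\le\kappa\le k_2}\kappa^2\mathcal V. \tag{1}$$
The infimum is over all estimators. A local version holds at every $\kappa>0$.

**Second**, we construct an estimator with $\sqrt n(\hat\kappa-\kappa)\Rightarrow N(0,\kappa^2\mathcal V)$. It uses one least-squares fit and one strongly convex fit. It needs no splitting, tuning or identifiability assumption, and it covers every $\delta>1$.

**Third**, we evaluate $\mathcal V$ at the extremes. The difficulty that Li & Liu observe at both ends of the signal range is shared by every estimator.

### 1.2. Related work

**Rates for the signal strength.** Kong & Valiant (2018) and Chen, Liu & Mukherjee (2024) use moment equations. The latter obtain root-$n$ consistency, including for Gaussian designs with unknown $\Sigma$ when the sample covariance is invertible. Our preliminary estimator is of this type. Chen & Mazumdar (2026) prove the minimax rate $\sqrt{\kappa^3/n}$ for $\Sigma=I_p$, $\kappa\ge1$ and $n\gtrsim\kappa p$. These results do not identify the optimal constant. Lee & Deb (2026) obtain sharp constants for a different problem, mean-field empirical Bayes estimation in linear regression.

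**Optimal losses and penalties.** Equation (4) and the loss (6) are, up to parametrization, those that Taheri, Pedarsani & Thrampoulidis (2020) derived to optimize the correlation with $\beta_*$ among convex losses, following Bean et al. (2013). The quadratic part of the loss is the penalty of Li & Liu, which Massa, Jonker & Coolen (2022) also studied. We show that this fit contains the efficient score for $\kappa$.

**Proof techniques.** We use Gordon's inequality (Gordon, 1988; Thrampoulidis et al., 2015). Taking second moments after conditioning on an approximate or exact critical point is a method from spin glass theory (Subag, 2017; Bolthausen, 2019; Ding & Sun, 2019). We control the second moment with a version of the B-inequality of Cordero-Erausquin, Fradelizi & Maurey (2004). Ammari (2026) proves the corresponding inequality for nonsymmetric convex sets after maximizing over translations. Our reduction to the triangular group follows the strategy of Giri & Kiefer (1964).

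## 2. Overview of theory and estimation method

Let $\iota_i=1\{i\le\varepsilon n\}$. Let $W$ be the $n\times p$ matrix whose $i$th row is $(2Y_i-1)X_i^\top$ if $\iota_i=1$ and $X_i^\top$ otherwise. Row $i$ has density $2\rho'(\iota_i w^\top\beta_*)$ relative to $N(0,\Sigma)$. The labels are fair coins independent of $W$, so $W$ is sufficient.

Write $\mathcal S$ for the column space of $W$ and $z=W\beta_*/\kappa$. Let $\phi_v$ be the $N(0,v)$ density and $\phi=\phi_1$. Then
$$\begin{gathered}z_i\ \text{are independent with densities }2\phi(z)\rho'(\iota_i\kappa z),\\ \mathcal S\mid z\ \text{is uniform among the $p$-dimensional subspaces containing }z.\end{gathered}\tag{2}$$
The law $P_\kappa$ of $\mathcal S$ therefore depends on $(\beta_*,\Sigma)$ only through $\kappa$, and $|z|^2\sim\chi_n^2$. Treating $\kappa z$ as missing data gives
$$\frac{dP_{\kappa e^{h/\sqrt n}}}{dP_\kappa}=\mathbb E_\kappa[\Lambda_h\mid\mathcal S],\qquad \Lambda_h=\exp\Big\{-h\sqrt n+\tfrac12|z|^2\big(1-e^{-2h/\sqrt n}\big)\Big\}.\tag{3}$$

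We thus need the conditional law of $|z|^2$ given $\mathcal S$, at scale $\sqrt n$. We show that it is asymptotically normal, with a mean that can be read off one convex fit. A separate argument shows that the rest of $W$ cannot improve the minimax risk.

Section 3 defines the fit and $\mathcal V$. Section 4 gives the lower bound, and Section 5 gives the estimator. The proofs are in the appendix.

## 3. A calibrated generalized ridge estimator

Put $\gamma=1/\delta$, $\bar\gamma=1-\gamma$ and $m=n-p$. For $v\in(0,1)$ put
$$q=1-v,\qquad t=q/v,\qquad s=1/(t+\bar\gamma),\qquad\text{so that } 1/v=\gamma+1/s .$$
Throughout, $Z$ and $\xi$ are standard normal.

In the *scalar model*, $\iota\sim\mathrm{Bernoulli}(\varepsilon)$, $z$ has density $2\phi(z)\rho'(\iota\kappa z)$, and $\omega=qz+\sqrt{qv}\,\xi$ with $\xi$ independent of $(\iota,z)$. Define
$$H(\omega)=\mathbb E_Z\,\rho'\big(\iota\kappa(\omega+\sqrt vZ)\big),\qquad g=H'/H,\qquad g_2=H''/H,\qquad \mu(\omega)=\omega+vg(\omega).$$
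These functions depend on $\iota$, and conditioning on $\omega$ always includes $\iota$. Choose $v$ to solve
$$v(\delta-v)\,\mathbb E\,g(\omega)^2=1-v.\tag{4}$$
Let $\mathcal I$ be the $2\times2$ second-moment matrix of $(\omega g,\ vg_2)$, and let $b_w=(qw,\ 1-qw)^\top$. Define
$$\boxed{\ \mathcal V=\min_{w\in\mathbb R}\Big\{b_w^\top\mathcal I^{-1}b_w+\tfrac12(1-vw)^2-\tfrac\delta2(1-w)^2\Big\}.\ }\tag{5}$$
From now on $w$ denotes the minimizer. The loss and the fitted values are
$$\ell_\iota(x)=\frac\gamma2x^2+\max_\omega\Big\{-\log H(\omega)-\frac{(x-\omega)^2}{2v}\Big\},\qquad \hat z=\arg\min_{x\in\mathcal S}L(x),\quad L(x)=\sum_i\ell_{\iota_i}(x_i).\tag{6}$$
With $x=W\beta/\kappa$, the quadratic part of $L/n$ is $\frac{\lambda}{2n}\sum_i(X_i^\top\beta)^2$ with $\lambda=1/(\delta\kappa^2)$. Unlabeled rows enter the objective only through this penalty.

**Lemma 3.1.** *Equation (4) has a unique root, $\mathcal I$ is invertible, and the quadratic in (5) is strictly convex. The quantities $v,w,\mathcal V$ are continuous in $(\kappa,\delta,\varepsilon)$. The loss is smooth, with $\gamma\le\ell_\iota''\le\gamma+\kappa^2/4$.*

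**Theorem 3.2.** *Let $x_i^0=\mu(qz_i+\sqrt{qv}\,\xi_i)$, with $\xi\sim N(0,I_n)$ independent of $z$. There is a constant $C$ such that, for large $n$ and every measurable $d:\mathbb R^n\times\mathbb R^n\to\mathbb R$ that is 1-Lipschitz in its first argument,*
$$\mathbb E\,d(\hat z,z)^2\le C+2\,\mathbb E\,d(x^0,z)^2 .$$

*Remark 3.3.* In particular, empirical averages of Lipschitz functions of $\hat z_i$ are within $O_P(n^{-1/2})$ of their scalar-model values.

## 4. On the information about the signal strength

Define $\nu_i=1/\{\ell_{\iota_i}''(\hat z_i)+1/s\}$ and
$$a_1=\tfrac12+\gamma\big(\mathcal V-\tfrac12\big),\qquad a_2=\frac{\mathcal V-\frac12+\frac\delta2(1-w)}{s},$$
$$T_n(\kappa)=a_1\Big\{\frac1n\sum_i(\hat z_i^2+\nu_i)-1\Big\}+a_2\Big\{\frac1n\sum_i\nu_i-\bar\gamma s\Big\}.\tag{7}$$

**Theorem 4.1** (Local asymptotic normality). *We have $\mathcal V>0$. Put $\Delta_n(\kappa)=\sqrt n\,T_n(\kappa)/\mathcal V$. Under $P_\kappa$, for every bounded sequence $h$,*
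$$\log\frac{dP_{\kappa e^{h/\sqrt n}}}{dP_\kappa}=h\Delta_n(\kappa)-\frac{h^2}{2\mathcal V}+o_P(1),\qquad \Delta_n(\kappa)\Rightarrow N(0,1/\mathcal V).$$

This theorem concerns $\mathcal S$, the maximal invariant under $GL(p)$. That group is not amenable, so the Hunt–Stein theorem does not let us restrict attention to functions of $\mathcal S$. The next result covers all estimators.

**Theorem 4.2** (Lower bound). *Let $\mathcal L\ge0$ be even, lower semicontinuous, and nondecreasing on $[0,\infty)$. For every $\kappa_0>0$,*
$$\lim_{K\to\infty}\liminf_{n\to\infty}\ \inf_{\check\kappa}\ \sup_{(\beta_*,\Sigma):\,|\kappa-\kappa_0|\le K/\sqrt n}\mathbb E\,\mathcal L\big(\sqrt n(\check\kappa-\kappa)\big)\ \ge\ \mathbb E\,\mathcal L\big(\kappa_0\sqrt{\mathcal V(\kappa_0,\delta,\varepsilon)}\,Z\big).$$

**Proposition 4.3.** *With the other two parameters fixed:*

1. *As $\kappa\to0$, $\ \kappa^2\mathcal V\sim 8/\{\varepsilon^2(\delta-1)\kappa^2\}$.*
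2. *As $\kappa\to\infty$, $\ \kappa^2\mathcal V\asymp\kappa^6$.*
3. *As $\delta\to\infty$, $\ \kappa^2\mathcal V\to 1/\{\varepsilon\,\mathbb E[Z^2\rho''(\kappa Z)]\}+\kappa^2/2$.*

*Remark 4.4.* The limit in part 3 is the fixed-dimensional bound, and it grows only like $\kappa^3$. With $n_1=\varepsilon n$ labels, part 1 gives the variance $8p\,\kappa^{-2}n_1^{-2}(1-p/n)^{-1}$. For weak signals, unlabeled covariates therefore act only through the factor $(1-p/n)^{-1}$.

*Remark 4.5.* The restriction on $\delta$ is needed. Suppose $n<p$. Let the first $p-1$ covariates be standard normal, and let the last be $b^\top X_{<p}+Z$. Let the linear predictor be $\kappa Z$, and draw $b\sim N(0,M^2I)$. As $M\to\infty$, the last column of the design carries no information about the $Z_i$, in total variation. Hence no test can separate two values of $\kappa$ uniformly over $\Sigma$.

## 5. Efficient estimation of the signal strength

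Let $\bar z(\kappa)=\mathbb E[2Z\rho'(\kappa Z)]$, which has a strictly positive derivative. Write $\iota$ also for the vector $(\iota_i)$, and $\Pi$ for the projection onto $\mathcal S$.

> **Algorithm 1.** Efficient signal strength estimation
>
> **Step 1 (Preliminary estimate).** Solve $|\Pi\iota|^2/|\iota|^2=\gamma+\bar\gamma\varepsilon\,\bar z(\kappa)^2$ for $\kappa>0$, taking $1$ if there is no solution. Round the logarithm to the grid $n^{-1/2}\mathbb Z$, and call the resulting value $\tilde\kappa$.
>
> **Step 2 (Calibration).** Compute $v,w,\mathcal V$ from (4) and (5) at $\tilde\kappa$.
>
> **Step 3 (Fit).** Solve (6) at $\tilde\kappa$ and evaluate (7).
>
> **Output.** $\hat\kappa=\tilde\kappa\exp\{T_n(\tilde\kappa)\}$.

**Theorem 5.1.** *Along every sequence $(\beta_*,\Sigma)$ satisfying the standing assumptions,*
$$\sqrt n(\hat\kappa-\kappa)\Rightarrow N(0,\kappa^2\mathcal V).$$
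*Thus $\hat\kappa$ attains the bound of Theorem 4.2 for every bounded continuous loss. Moreover, (1) holds.*

By continuity of $\mathcal V$, the interval $\hat\kappa\exp\{\pm1.96\sqrt{\mathcal V(\hat\kappa,\delta,\varepsilon)/n}\}$ has asymptotic coverage 95%. The coverage is uniform over $\Sigma$ and over $\kappa$ in compact subsets of $(0,\infty)$.

## 6. Discussion

The generalized ridge penalty was introduced to handle separable data without knowing $\Sigma$. With the level $\lambda=1/(\delta\kappa^2)$ and the loss (6), it also yields the efficient score for $\kappa$.

The results have three limitations. They use Gaussianity of the design. The lower bound ranges over all positive definite $\Sigma$, so prior restrictions on $\Sigma$ could lower the constant. The statements are asymptotic with $\kappa$ fixed, and we report no finite-sample experiments.

# Appendix

Constants $c,C$ may depend on the limiting parameters and on truncation levels, but not on $n$.

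## A. Proof of Lemma 3.1

Given $\iota$, the pair $(\omega,z)$ has density $2\rho'(\iota\kappa z)\phi_q(\omega)\phi_v(z-\omega)$, and $\omega$ has density $2H\phi_q$. The conditional law $\pi_\omega$ of $z$ has mean $\mu(\omega)$ and variance $\nu=v+v^2g'=v\mu'$.

The negative log-density of $\pi_\omega$ has second derivative in $[1/v,\,1/v+\kappa^2/4]$. By the Brascamp–Lieb and Cramér–Rao inequalities, $1/\nu$ lies in the same interval. In particular $-1/v\le g'\le0$, and $\mu$ is a bi-Lipschitz bijection. The central moments of $\pi_\omega$ are bounded uniformly in $\omega$, so $\nu$ is a Lipschitz function of $\mu$.

The maximum in (6) is attained where $\mu(\omega)=x$. Therefore
$$\ell'(\mu)=\gamma\mu-g=\omega/v-\mu/s,\qquad \ell''(\mu)=1/\nu-1/s,\tag{8}$$
which gives the bounds on $\ell''$.

Put $J=\mathbb Eg^2$ and $\Theta=\omega g/q-g_2$. Since $H-\frac12$ is odd, and by integration by parts,
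$$\mathbb E\omega^2=q,\qquad \mathbb E[\omega g]=\mathbb Eg_2=\mathbb E[\omega^2g_2]=0,\qquad \mathbb E[gF']=\mathbb E[F\Theta]\tag{9}$$
whenever $F$ and $F'$ have polynomial growth. As $g_2=g'+g^2$, we get $\mathbb Eg'=-J$. Hence (4) is equivalent to each of
$$vJ=\gamma ts,\qquad \mathbb E\nu=\bar\gamma s.\tag{10}$$

**The root.** The function $M(t)=\mathbb E\nu$ is the minimum mean squared error in a Gaussian channel with signal-to-noise ratio $t$. It satisfies $M'=-\mathbb E\nu^2$ (Guo et al., 2011), so $M'\ge-vM$. Equation (10) says that $1/M-1-t/\bar\gamma=0$. This function is positive at $t=0$. It tends to $-\infty$, because $1/M\le1+t+\kappa^2/4$. At any zero its derivative is at most $(v/s-1)/\bar\gamma<0$. The zero is therefore unique and continuous in the parameters.

**Invertibility.** For $\iota=1$, a linear relation between $\omega H'$ and $H''$ would make $H'$ a Gaussian density. But $H'$ is a convolution with a logistic density, so it has exponential tails.

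**Strict convexity.** Put $\eta=vJ=q/(\delta-v)<1$, so that $\delta-v^2=q(1+\eta v)/\eta$. For a density proportional to $e^{-U}$, integration by parts gives
$$\mathbb E(U'f-f')^2=\mathbb Ef'^2+\mathbb E[U''f^2].\tag{11}$$
Apply this with $U'=\omega/q-g$ and $f=g$, and use (9):
$$\mathbb E\Theta^2=\mathbb Eg'^2+J/q-\mathbb E[g'g^2],\qquad \mathbb E[\Theta\,\omega g]=J+\mathbb E[\omega gg'],\qquad \mathbb E[\omega^2g^2]=-\mathbb E[\omega^2g'].$$
Since $0\le-g'\le1/v$, it follows that
$$\mathbb E\Big(\Theta+\frac{\eta\omega g}q\Big)^2=\mathbb Eg'^2+\frac{(1+2\eta)J}q-\mathbb E\Big[g'\Big(g-\frac{\eta\omega}q\Big)^2\Big]\le\frac{2J}v+\frac{(1+3\eta)J}q .$$
For the vector $k=((1+\eta)/t,\,-1)^\top$, this reads
$$k^\top\mathcal Ik\le\frac\eta q\big\{2(1+\eta v)-v(1-\eta)\big\}.\tag{12}$$
Let $b'=(q,-q)^\top$, so that $k^\top b'=1+\eta v$. By Cauchy–Schwarz,
$$b'^\top\mathcal I^{-1}b'\ge\frac{(1+\eta v)^2}{k^\top\mathcal Ik}>\frac{q(1+\eta v)}{2\eta}=\frac{\delta-v^2}2 .$$
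So the coefficient of $w^2$ in (5) is positive. Continuity of $w$ and $\mathcal V$ follows. ∎

## B. Proof of Theorem 3.2

In the scalar model put $y=\mu-tsz$. By (8), $\psi^0:=\ell'(\mu)=\sqrt t\,\xi-y/s$. By (10), $\mathbb E\mu^2=\mathbb E[\mu z]=1-\bar\gamma s=ts$. Together with Stein's lemma this gives
$$\begin{gathered}\mathbb E[yz]=\mathbb E[\psi^0z]=\mathbb E[\psi^0\mu]=0,\qquad \mathbb Ey^2=\bar\gamma ts^2,\qquad \mathbb E(\psi^0)^2=\gamma t,\\ \mathbb E[\xi y]=\bar\gamma s\sqrt t,\qquad \mathbb E[\xi\psi^0]=\gamma\sqrt t .\end{gathered}\tag{13}$$
Use the same letters for the corresponding vectors in $\mathbb R^n$. Put $\mathbf e=z/|z|$ and $P=I-\mathbf e\mathbf e^\top$. By (13), independence of the coordinates and $|z|^2\sim\chi^2_n$, the inner products of $\mathbf e$ with $y,\psi^0,\xi$ are bounded in $L^2$. So are $|Py|-s\sqrt{tm}$ and $|P\psi^0|-\sqrt{tp}$.

We use Gordon's inequality in the following form (see Thrampoulidis et al., 2015). Let $A$ be a standard Gaussian matrix with $k$ rows. Let $\mathbf h\in\mathbb R^k$, $\xi$ and $Z$ be independent and standard Gaussian, also independent of $A$. For compact $K$, continuous $F$ and $c>0$,
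$$\mathbb E\min_K\{F(x)+c|APx|+cZ|Px|\}\ge\mathbb E\min_K\{F(x)+c|\mathbf h||Px|-c\langle\xi,Px\rangle\}.$$
If $\hat x\in K\cap\ker(AP)$ is a function of $A$, the left side is at most $\mathbb EF(\hat x)$.

We apply this twice, conditionally on $z$. Strong convexity and smoothness bound $\hat z$ and $\psi=\nabla L(\hat z)$ by $C\sqrt n$, so $K$ can be a ball.

**Primal bound.** By (2), we may take $\mathcal S=\ker(AP)$ with $k=m$. Choose $F=L-\frac\gamma8d^2$ and $c=\sqrt t$. The function
$$G(x)=L(x)+\sqrt t\,\big(|\mathbf h||Px|-\langle\xi,Px\rangle\big)$$
is $\gamma$-strongly convex. Since $Px^0=Py$,
$$\nabla G(x^0)=\langle\mathbf e,\psi^0\rangle\mathbf e+\big(\sqrt t|\mathbf h|-|Py|/s\big)\,Py/|Py| ,$$
which is bounded in $L^2$. Expanding $\mathbb E(\sqrt t|\mathbf h|-|Py|/s)^2=O(1)$ gives $\sqrt t\,\mathbb E[|\mathbf h||Py|]=mts+O(1)$. By (13), $\sqrt t\,\mathbb E\langle\xi,Py\rangle$ has the same value up to $O(1)$. Hence $\mathbb EG(x^0)=\mathbb EL(x^0)+O(1)$.

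Now use
$$G(x)\ge G(x^0)-\frac{|\nabla G(x^0)|^2}\gamma+\frac\gamma4|x-x^0|^2,\qquad d(x,z)^2\le2d(x^0,z)^2+2|x-x^0|^2 .$$
We obtain
$$\mathbb EL(\hat z)-\tfrac\gamma8\mathbb E\,d(\hat z,z)^2\ge\mathbb EL(x^0)-\tfrac\gamma4\mathbb E\,d(x^0,z)^2-C.\tag{14}$$

**Dual bound.** The vector $\psi$ lies in $\mathcal S^\perp$, which is the kernel in $z^\perp$ of a Gaussian matrix with $k=p-1$ rows. Choose $F=L^*$, the convex conjugate, and $c=s\sqrt t$. The function
$$G^*(u)=L^*(u)+s\sqrt t\,(|\mathbf h||u|-\langle\xi,u\rangle)$$
is strongly convex on $z^\perp$. As $\nabla L^*(\psi^0)=x^0$, its gradient at $P\psi^0$ has norm at most $s\big|\sqrt t|\mathbf h|-|P\psi^0|\big|+C|\langle\mathbf e,\psi^0\rangle|$. This is bounded in $L^2$.

At $P\psi^0$, the last two terms of $G^*$ cancel in expectation up to $O(1)$, as before. Also,
$$L^*(P\psi^0)\ge L^*(\psi^0)-ts\langle z,\psi^0\rangle-\langle\mathbf e,y\rangle\langle\mathbf e,\psi^0\rangle .$$
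Therefore $\mathbb EL^*(\psi)\ge\mathbb EL^*(\psi^0)-C$.

Add this to (14). Since $L(\hat z)+L^*(\psi)=\langle\hat z,\psi\rangle=0$ and $\mathbb E[L(x^0)+L^*(\psi^0)]=\mathbb E\langle x^0,\psi^0\rangle=0$, the theorem follows. ∎

## C. Proof of Theorem 4.1

Write $\psi=\nabla L(\hat z)$, $D=\nabla^2L(\hat z)$ and $x=z-\hat z$. Define
$$\mathsf A=\frac{|z|^2-n}{\sqrt n},\quad \mathsf B=\frac{|x|^2-n\bar\gamma s}{\sqrt n},\quad \mathsf C=\frac{\langle x,\hat z\rangle}{\sqrt n},\quad \mathsf D=\frac{\langle x,\psi\rangle}{\sqrt n},$$
$$\mathsf E=\frac{|\hat z|^2-nts}{\sqrt n},\qquad \mathsf F=\frac{\sum_i\nu_i-n\bar\gamma s}{\sqrt n}.$$
Then $\mathsf A=\mathsf B+2\mathsf C+\mathsf E$ and $\sqrt n\,T_n=a_1(\mathsf E+\mathsf F)+a_2\mathsf F$. In the model, $\mathsf D=0$.

Apply Theorem 3.2 to the centered versions of $|\hat z|$, $|\hat z-z|$ and $n^{-1/2}\sum_if(\iota_i,\hat z_i)$, with $f$ Lipschitz. It shows that $\mathsf B,\mathsf E,\mathsf F$ are tight, and hence so is $\mathsf C$. It also shows that the empirical law of $(\iota_i,\hat z_i)$ converges in probability to the law of $(\iota,\mu)$, together with its second moment.

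We will prove the following.

**Proposition C.1.** *We have $\mathcal V\neq0$. Given $\mathcal S$, the law of $\mathsf A-\Delta_n$ converges weakly in probability to $N(0,2-1/\mathcal V)$. If $z^1,z^2$ are independent draws from the law of $z$ given $\mathcal S$, then $\langle z^1,z^2\rangle/n\to ts$ in probability.*

### C.1. Conditioning on the fitted values

Both $\nabla L(0)$ and the unconstrained minimizer of $L$ are nonzero multiples of $\iota$. Hence $\hat z\ne0$ and $\psi\ne0$ almost surely. The subspaces with a given fit form the fiber $\mathcal F=\{\mathcal S:\hat z\in\mathcal S\subset\psi^\perp\}$. Let $\mathfrak d$ be the determinant of the quadratic form $D$ restricted to $\mathcal S$.

**Lemma C.2.** *If $\mathcal S$ is uniform on the Grassmannian, its law given $\hat z$ has density proportional to $\mathfrak d$ relative to the uniform law on $\mathcal F$.*

*Proof.* The smooth map $\mathcal S\mapsto\hat z$ takes values in the hypersurface $\{u:\langle u,\nabla L(u)\rangle=0\}$. Its normal $\psi+D\hat z$ is nonzero, because $\hat z^\top D\hat z>0$.

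A tangent vector to the Grassmannian is a linear map $B:\mathcal S\to\mathcal S^\perp$. Differentiating $\Pi\hat z=\hat z$ and $\Pi\psi=0$ shows that the derivative $\dot z$ of $\hat z$ satisfies
$$M\dot z=B\hat z-B^\top\psi,\qquad M=I-\Pi+\Pi D,\qquad\det M=\mathfrak d .$$
The map $B\mapsto B\hat z-B^\top\psi$ is onto $(\hat z+\psi)^\perp$, and its singular values depend only on $|\hat z|$ and $|\psi|$. Next, $M^\top(\hat z+\psi)=\psi+D\hat z$. So $M$ maps the tangent hyperplane onto $(\hat z+\psi)^\perp$ with determinant $\mathfrak d\,|\hat z+\psi|/|\psi+D\hat z|$.

The normal Jacobian of $\mathcal S\mapsto\hat z$ is thus $1/\mathfrak d$ times a positive function of $\hat z$. The coarea formula completes the proof. ∎

Let $\mathsf n_{\mathcal S}$ be the law of $\chi_n$ times an independent uniform unit vector of $\mathcal S$. By (2) and Lemma C.2, the law of $(\mathcal S,z)$ given $\hat z$ is proportional to
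$$\mathfrak d\ \prod_i\rho'(\iota_i\kappa z_i)\ \mathsf n_{\mathcal S}(dz)\,d\mathcal S,\qquad\mathcal S\in\mathcal F .$$
Define $\mathbb Q$ by keeping the law of $\hat z$ and deleting the factor $\mathfrak d$. The law of $z$ given $\mathcal S$ is unchanged.

**Lemma C.3.** *The true law $\mathbb P$ and $\mathbb Q$ are mutually contiguous.*

*Proof.* Under $\mathbb Q$, given $(\hat z,z)$, we can write $\mathcal S=O\mathcal S_0$ with $O$ uniform among the rotations fixing $\hat z,z,\psi$. Since $D$ has bounded condition number, $O\mapsto\log\mathfrak d$ is $C\sqrt n$-Lipschitz in Hilbert–Schmidt norm. A $K$-Lipschitz function on $SO(n-3)$ is sub-Gaussian with variance proxy $CK^2/n$ (Meckes, 2019, Theorem 5.17). So $\log\mathfrak d$ is conditionally sub-Gaussian with bounded proxy.

The conditional laws of $\mathcal S$ for two values of $z$ differ by a reflection. A subspace and its reflection share a subspace of dimension $p-1$. By Schur complements, their values of $\log\mathfrak d$ differ by $O(1)$.

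It follows that $d\mathbb P/d\mathbb Q=\mathfrak d/\mathbb E_{\mathbb Q}[\mathfrak d\mid\hat z]$ and its reciprocal are bounded in $L^2(\mathbb Q)$. ∎

It now suffices to prove Proposition C.1 under $\mathbb Q$. Let $\mathsf Q$ be the law of $z$ given $\hat z$ under $\mathbb Q$, and let $z_\perp$ be the component of $z$ orthogonal to $\hat z$.

The measure $\mathsf n_{\mathcal S}$ has density proportional to $|z|^me^{-|z|^2/2}$ on $\mathcal S$. Averaging over $\mathcal F$ spreads the direction of $z_\perp$ from a space of dimension $p-1$ to one of dimension $n-2$. Hence, on $\psi^\perp$,
$$\mathsf Q(dz)\propto|z|^m\,|z_\perp|^{-(m-1)}\prod_i\phi(z_i)\rho'(\iota_i\kappa z_i)\,dz .\tag{15}$$

Let $r$ be the cosine between $z_\perp^1$ and $z_\perp^2$. The ratio of its densities for uniform directions in dimensions $p-1$ and $n-2$ is
$$\mathcal K=k_n(1-r^2)^{-(m-1)/2},\qquad k_n\le1 .$$
Let $\varphi$ be bounded, with values in a Hilbert space. Write $\mathbb E[\varphi\mid\mathcal S]$ as a ratio of integrals against $\mathsf n_{\mathcal S}$. Its denominator is proportional to the $\mathbb Q$-density of $\mathcal S$ on $\mathcal F$. Cauchy–Schwarz under the uniform law on $\mathcal F$ therefore gives
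$$\Big(\mathbb E_{\mathbb Q}\big[\,\|\mathbb E[\varphi(z)\mid\mathcal S]\|\ \big|\ \hat z\big]\Big)^2\le\iint\langle\varphi(z^1),\varphi(z^2)\rangle\,\mathcal K\ \mathsf Q(dz^1)\,\mathsf Q(dz^2).\tag{16}$$

### C.2. Two inequalities for log-concave laws

The following lemma is a one-dimensional form of the argument of Cordero-Erausquin et al. (2004). Part 2 is a functional analog of the inequality of Ammari (2026).

**Lemma C.4.**

1. *Suppose $x$ has density proportional to $e^{-U}$, with $0<k\le U''\le C$. For every quadratic $F$,*
$$k\operatorname{Var}F\le(\mathbb EF')^2+\tfrac12\operatorname{Var}F' .$$
2. *Suppose $x$ is centered, with density proportional to $e^{-U(x)-x^2/(2\bar v)}$ and $0<c\le U''\le C$. For all $b\in\mathbb R$ and $\eta>0$,*
$$\mathbb E\exp\Big\{\frac{x^2}{2\bar v}-\frac{(x-b)^2}{2\bar v\eta}\Big\}\le\eta^{\operatorname{Var}(x)/(2\bar v)} .$$

*Proof.* (1) Let $f(x)=e^{U(x)}\int_x^\infty(F-\mathbb EF)e^{-U}$. It has polynomial growth and solves $U'f-f'=F-\mathbb EF$. Then $\operatorname{Var}F=\mathbb E[F'f]$. By (11) and the Poincaré inequality, $\operatorname{Var}F\ge k(\mathbb Ef)^2+2k\operatorname{Var}f$. Hence
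$$\operatorname{Var}F\le2\,\mathbb EF'\,\mathbb Ef-k(\mathbb Ef)^2+2\operatorname{Cov}(F',f)-2k\operatorname{Var}f .$$
Maximizing the right side over $f$ proves the claim.

(2) Let $k=e^\tau/\bar v$ and $\Gamma(b,\tau)=\log\int e^{-U(x)-k(x-b)^2/2}dx$. By Brascamp–Lieb, $\Gamma$ is strongly concave in $b$. Its maximizer $b(\tau)$ is smooth and equals the mean of the corresponding probability measure. In particular $b(0)=0$.

Put $F=k(x-b(\tau))^2/2$, and let dots denote derivatives in $\tau$. Under that measure,
$$\frac{d^2}{d\tau^2}\Gamma(b(\tau),\tau)=\operatorname{Var}\dot F-\mathbb E\ddot F,\qquad\mathbb E\ddot F=k\big(\dot b^2+\tfrac12\operatorname{Var}x\big).$$
Since $\partial_x\dot F=k(x-b-\dot b)$, part 1 gives $\operatorname{Var}\dot F\le\mathbb E\ddot F$. So $\Gamma(b(\tau),\tau)$ is concave. Its slope at $0$ is $-\operatorname{Var}(x)/(2\bar v)$. Take $\tau=-\log\eta$. ∎

### C.3. The first moment

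In Sections C.3–C.5 we fix a deterministic sequence of fits $\hat z$. We assume that its empirical law converges as above, and that $\mathsf E,\mathsf F$ converge. By tightness, convergence to zero along all such sequences implies convergence to zero in probability.

Let $\omega_i=\mu^{-1}(\hat z_i)$ and $\pi=\bigotimes_i\pi_{\omega_i}$. Under $\pi$, the $x_i$ are independent and centered, with variances $\nu_i$. By (8),
$$\pi(dz)\propto\exp\Big\{\frac{\bar\gamma}2|z|^2-\frac{|x|^2}{2s}+\langle\psi,z\rangle\Big\}\prod_i\phi(z_i)\rho'(\iota_i\kappa z_i)\,dz .\tag{17}$$

In the scalar model write $\langle\!\langle F,G\rangle\!\rangle=\mathbb E\operatorname{Cov}(F,G\mid\omega)$. Convergence of the empirical law with its second moment implies $\max_i(\hat z_i^2+\psi_i^2)/n\to0$. By Lindeberg's theorem, $(\mathsf A,\mathsf B,\mathsf C,\mathsf D)$ converges under $\pi$ to a Gaussian vector. Its mean is $(\mathsf E+\mathsf F,\mathsf F,0,0)$, and its covariance is the $\langle\!\langle\cdot,\cdot\rangle\!\rangle$-Gram matrix of
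$$z^2,\qquad(z-\mu)^2,\qquad\mu z,\qquad\psi^0z .\tag{18}$$
The last three coordinates are jointly nondegenerate, because $\mu$ and $\psi^0$ are nonzero and orthogonal.

For two independent draws, $\mathsf R=\langle x^1,x^2\rangle/\sqrt n$ is uncorrelated with both vectors. It is therefore asymptotically normal and independent of them.

Let $\pi^0$ be $\pi$ conditioned on $\mathsf D=0$. These limits hold under $\pi^0$, with the Gaussian vectors conditioned on $\mathsf D=0$. To see this, let $\pi^u$ be the law of the projection of $z$ on $\psi^\perp$ given $\mathsf D=u$. The Hessian of $\log\pi$ is bounded, so $|\nabla\log(d\pi^u/d\pi^0)|\le C|u|$. The log-Sobolev and Pinsker inequalities give $\|\pi^u-\pi^0\|_{TV}\le C|u|$. The projection changes our statistics, other than $\mathsf D$, by $O(n^{-1/2})$. So we may condition on $|\mathsf D|\le u$, let $n\to\infty$, and then let $u\to0$.

Let $\mathcal G_M=\{|\mathsf B|\le M,\ |\mathsf C|\le M\}$. On this set, $|z_\perp|^2=n\bar\gamma s+\sqrt n\,\mathsf B-\mathsf C^2/(ts)+o(1)$. Divide (15) by (17) and expand the logarithms. The linear terms cancel, and uniformly on $\mathcal G_M$,
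$$\frac{d\mathsf Q}{d\pi^0}\propto e^{\mathfrak q+o(1)},\qquad\mathfrak q=-\frac{\bar\gamma}4\mathsf A^2+\frac{\mathsf B^2}{4\bar\gamma s^2}+\frac{\mathsf C^2}{2ts^2}.\tag{19}$$

By Lemma C.4(1), the limiting Gaussian vector satisfies
$$\operatorname{Var}(c_1\mathsf B+c_2\mathsf C)\le\frac vs\,\big(2\bar\gamma s^2c_1^2+ts^2c_2^2\big).$$
Conditioning on $\mathsf D$ reduces variances, and $v<s$. So $e^{\mathfrak q}$ is integrable. Let $\mathbb G$ be the Gaussian law obtained by conditioning on $\mathsf D=0$ and tilting by $e^{\mathfrak q}$.

We conclude that $\mathsf Q_M=\mathsf Q(\cdot\mid\mathcal G_M)$ has bounded density relative to $\pi^0$. Under $\mathsf Q_M$, the vector $(\mathsf A,\mathsf B,\mathsf C)$ converges in law to $\mathbb G(\cdot\mid\mathcal G_M)$.

### C.4. Identifying the Gaussian limit

**Lemma C.5.** *Under $\mathbb G$, we have $\mathcal V\,\mathbb E\mathsf A=a_1(\mathsf E+\mathsf F)+a_2\mathsf F$ and $\mathcal V\operatorname{Var}\mathsf A=2\mathcal V-1$. In particular $\mathcal V\ne0$.*

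*Proof.* Put $\mathcal U=\mathcal V-\frac12$, $k=(\delta-1)(1-w)/2$ and $(c_1,c_2)^\top=\mathcal I^{-1}b_w$. Stationarity in (5) says that $2q(c_1-c_2)=v(1-vw)-\delta(1-w)$. Also $b_w^\top\mathcal I^{-1}b_w=c_2+qw(c_1-c_2)$. Substituting in (5) and solving,
$$c_1=\mathcal U+vw-k/t,\qquad c_2=\mathcal U+k+\tfrac12(1-qw).$$

In the scalar model set
$$\zeta_1=\frac{\omega(z-\omega)}v,\qquad\zeta_2=\frac{(z-\omega)^2}v-1,\qquad\zeta_3=g(\omega)(z-\omega),\qquad\Psi=c_1\zeta_1+c_2\zeta_2,$$
and let $d_j=\langle\!\langle\zeta_j,\Psi\rangle\!\rangle$.

Even polynomials in $(\omega,z)$ have the same expectations as under $\phi_q(\omega)\phi_v(z-\omega)$. So $(\zeta_1,\zeta_2)$ has second-moment matrix $\operatorname{diag}(t,2)$. Its conditional mean is $(\omega g,vg_2)$. Hence
$$d_1=tc_1-qw=t\mathcal U-k,\qquad d_2=2c_2-(1-qw)=2(\mathcal U+k).$$

Let $\bar\Psi=\mathbb E[\Psi\mid\omega]$. Differentiating in $\omega$ gives $\operatorname{Cov}(z,\Psi\mid\omega)=v\bar\Psi'-v\,\mathbb E[\partial_\omega\Psi\mid\omega]$. By (9),
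$$v\,\mathbb E[g\bar\Psi']=qw/t-(1-qw)=w-1,\qquad\mathbb E[g\,\partial_\omega\Psi]=(c_1-2c_2)J .$$
Using (10), $1-w=2k\gamma/\bar\gamma$ and $ts=1-\bar\gamma s$, we find
$$d_3=w-1+\gamma ts\,(2c_2-c_1)=\gamma s\,d_1 .$$

Up to functions of $\omega$, the four functions in (18) equal
$$v(2\zeta_1+\zeta_2),\qquad v(\zeta_2-2\zeta_3),\qquad v(\zeta_1+\zeta_3),\qquad(v/s)(\gamma s\zeta_1-\zeta_3).$$
Put $a_3=d_1/(ts)$, and note that $a_2=(\mathcal U+k/\bar\gamma)/s$. The pairings of these four functions with $\Psi$ are then
$$2\mathcal U,\qquad2\bar\gamma s^2a_2,\qquad ts^2a_3,\qquad0 .\tag{20}$$

Consider the combination of the first three functions with weights $a_1,a_2,a_3$. Modulo the fourth, it equals
$$\{2v(a_1-\gamma sa_2)+sa_3\}\,\zeta_1+v(a_1+a_2)\,\zeta_2 .$$
This is $\Psi$, because $a_1-\gamma sa_2=w/2$. So for some $a_4$, the Gaussian variable $a_1\mathsf A+a_2\mathsf B+a_3\mathsf C+a_4\mathsf D$ has covariances (20) with $(\mathsf A,\mathsf B,\mathsf C,\mathsf D)$. It is independent of $\mathsf D$, and its mean is $m_0=a_1(\mathsf E+\mathsf F)+a_2\mathsf F$.

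Condition on $\mathsf D=0$ and integrate by parts against $\chi(\mathsf A)e^{\mathfrak q}$, with $\chi$ a polynomial. By (19) and (20), the terms in $\mathsf B$ and $\mathsf C$ cancel. Since $a_1+\bar\gamma\mathcal U=\mathcal V$, what remains is
$$\mathbb E_{\mathbb G}\big[(\mathcal V\mathsf A-m_0)\chi(\mathsf A)\big]=(2\mathcal V-1)\,\mathbb E_{\mathbb G}\chi'(\mathsf A).$$
Take $\chi$ constant and then linear. ∎

### C.5. The second moment

**Lemma C.6.** *The kernel $\mathcal K$ is uniformly integrable under $\mathsf Q_M\otimes\mathsf Q_M$.*

*Proof.* Fix $\bar v\in(v,s)$ and put $N=\sum_i\nu_i/\bar v$. Then $N/m\to s/\bar v>1$. For $b\in\mathbb R^n$ and $0<\eta\le1$, let
$$\Phi_b(x)=\frac{|x|^2}{2\bar v}-\frac{|x-b|^2}{2\bar v\eta}.$$
Lemma C.4(2) gives $\mathbb E_\pi e^{\Phi_b}\le\eta^{N/2}$.

Passing from $\pi$ to $\pi^0$ multiplies this expectation by a ratio of two densities of $\mathsf D$ at zero. The numerator is taken under $\pi$ tilted by $e^{\Phi_b}$, and the denominator under $\pi$. Both densities are log-concave. A log-concave density with unit variance is at most $1$ everywhere and at least $1/8$ at its mean (Lovász & Vempala, 2007, Lemma 5.5). Under $\pi$, $\mathsf D$ is centered with bounded variance. Under the tilt, its variance is at least $c\eta$, by Cramér–Rao in each coordinate. Hence
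$$\mathbb E_{\pi^0}e^{\Phi_b}\le C\eta^{(N-1)/2}.\tag{21}$$

Fix $z^2$, and let $E=\operatorname{span}(\hat z,z^2)$. Write $x=x^1$ and $\eta(x)=\operatorname{dist}(x,E)^2/|x|^2$. Then $1-r^2\ge\eta(x)$, so $\mathcal K\le\eta(x)^{-m/2}$.

For $j\ge0$ put $\eta=e^{-j/n}$, and consider the shell $\mathcal G_M\cap\{e^{-1/n}\eta<\eta(x)\le\eta\}$. On it, the projection of $x$ onto $E$ has squared norm at most $C(j+1)$. That disk has a $\sqrt\eta$-net with at most $C(j+1)/\eta$ points. For the nearest net point $b$ we have $|x-b|^2\le\eta|x|^2+\eta$, so $\Phi_b\ge-1/(2\bar v)$.

By (21) and Markov's inequality, the shell has $\pi^0$-probability at most $C(j+1)e^{-j(N-3)/(2n)}$. For fixed $1<a<s/\bar v$, it follows that
$$\mathbb E_{\pi^0}[\mathcal K^a1_{\mathcal G_M}]\le C\sum_{j\ge0}(j+1)\,e^{-j(N-3-am)/(2n)}\le C,$$
uniformly in $z^2$. Finally, $d\mathsf Q_M/d\pi^0$ is bounded. ∎

### C.6. Conclusion

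*Proof of Proposition C.1.* Let $\chi$ be bounded and Lipschitz. Put
$$\bar\chi_M=\mathbb E_{\mathsf Q_M}\chi(\mathsf A-\Delta_n),\qquad\varphi=\{\chi(\mathsf A-\Delta_n)-\bar\chi_M\}1_{\mathcal G_M}.$$
The right side of (16) is at most the same integral under $\mathsf Q_M\otimes\mathsf Q_M$. Under that law,
$$\mathcal K=k_n\exp\{\mathsf R^2/(2\bar\gamma s^2)\}+o_P(1).$$
Moreover, $\mathsf R$, $\varphi(z^1)$ and $\varphi(z^2)$ are asymptotically independent, and $\varphi$ is centered. By Lemma C.6 the integral tends to zero. Thus $\mathbb E_{\mathbb Q}|\mathbb E[\varphi\mid\mathcal S]|\to0$.

Now let $M\to\infty$. By tightness and Lemma C.3, $\limsup_n\mathbb Q(\mathcal G_M^c)\to0$. By Section C.3 and Lemma C.5, $\bar\chi_M$ approaches the mean of $\chi$ under $N(0,2-1/\mathcal V)$, uniformly for bounded $(\mathsf E,\mathsf F)$. This proves the first claim.

For the second, use (16) with $\varphi=xx^\top1_{\mathcal G_M}/n$. The right side is at most $\mathbb E_{\mathsf Q_M\otimes\mathsf Q_M}[\mathcal K\,\mathsf R^2/n]$. This tends to zero by Lemma C.6, because $\mathsf R^2/n$ is bounded and tends to zero in probability. On the other hand,
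$$\|\mathbb E[\varphi\mid\mathcal S]\|^2=n^{-2}\,\mathbb E\big[\langle x^1,x^2\rangle^21_{\mathcal G_M\times\mathcal G_M}\mid\mathcal S\big].$$
So $\langle x^1,x^2\rangle/n\to0$ in probability. As $\mathsf C$ and $\mathsf E$ are tight, the claim follows. ∎

*Proof of Theorem 4.1.* Since $|z|^2\sim\chi_n^2$, the variable $\Lambda_h$ is bounded in every $L^a$ and equals $e^{h\mathsf A-h^2}+o_P(1)$. By (3), truncation and Proposition C.1, the likelihood ratio equals
$$\exp\{h\Delta_n-h^2/(2\mathcal V)\}+o_P(1).$$
The likelihood ratios are uniformly integrable with mean one, and $\Delta_n$ is tight. So every subsequential limit $\Delta$ satisfies $\mathbb Ee^{h\Delta}=e^{h^2/(2\mathcal V)}$ for all $h$. This forces $\mathcal V>0$ and $\Delta\sim N(0,1/\mathcal V)$. ∎

## D. Proof of Theorem 4.2

By monotone approximation we may assume that $\mathcal L$ is bounded and Lipschitz. Estimators may be projected onto the compact interval of admissible values of $\kappa$.

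### D.1. Reduction to the triangular group

The upper triangular matrices with positive diagonal act by $W\mapsto WT$ and preserve $\kappa$. This group is solvable, hence amenable. By the Hunt–Stein theorem (Bondar & Milnes, 1981), every estimator can be replaced by an invariant randomized estimator whose maximum risk is no larger.

An invariant estimator depends only on the Gram–Schmidt frame $U$ of $W$. Write $\Sigma=T^\top T$ and $\theta=T\beta_*$, so that $|\theta|=\kappa$. By the Bartlett decomposition, $U$ can be generated in two steps.

1. Draw an upper triangular $R$ with independent entries $R_{jj}\sim\chi_{n-j+1}$ and $R_{jk}\sim N(0,1)$ for $k>j$. Put $b=R\theta$.
2. Draw $U$ with density $\prod_i2\rho'(\iota_i(Ub)_i)$ relative to Haar measure.

We need a prior on the direction of $\theta$ under which the direction of $b$ is nearly uniform and nearly independent of $|b|$.

### D.2. A least favorable prior

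Let $r_j=m/(n-j)$ for $j\le p$. Let $A_j$ be $(1-r_j^2)/(2\gamma)$ minus its average over $j$, and let $A=\operatorname{diag}(A_j)$. Then $\sum_jA_j^2/n\to\mathsf a>0$.

For a unit vector $u$, put $\mathsf Y=p\,u^\top Au/\sqrt n$. For $a\in\mathbb R$, put $\varsigma_j=(1-aA_j/\sqrt n)^{-1}$. Relative to the uniform law, the direction of an $N(0,\operatorname{diag}(\varsigma_j))$ vector has density
$$\lambda_a(u)=\det(I-aA/\sqrt n)^{1/2}(1-a\mathsf Y/p)^{-p/2}=\exp\{a\mathsf Y/2-\mathsf aa^2/4+o(1)\},\tag{22}$$
uniformly for bounded $a$ and $\mathsf Y$.

**Lemma D.1.** *Let $a$ be uniform on $[-M,M]$. There are random unit vectors $\vartheta$ and $u$, with $\vartheta$ independent of $R$, such that $u$ has density $\lambda_a$ given $a$ and $\mathbb P(u=R\vartheta/|R\vartheta|)\to1$. Moreover, with $\mathsf X=\sqrt n\log(|R\vartheta|/\sqrt n)$ and $d_{BL}$ the bounded Lipschitz distance,*
$$\lim_{M\to\infty}\limsup_n\ \mathbb E\,d_{BL}\big(\mathrm{Law}(\mathsf X\mid u),\ \mathrm{Law}(\mathsf X)\big)=0 .$$

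*Proof.* Let $e_j$ be the first coordinate of a uniform unit vector in $\mathbb R^{n-j+1}$, independently of everything else. Start from $\tau_p=0$. For $j=p,\dots,1$, set
$$\theta_j=(\varsigma_j-\tau_j^2)_+^{1/2}e_j,\qquad\tau_{j-1}^2=\tau_j^2+\theta_j^2 .$$
Let $\vartheta=\theta/\tau_0$.

**Size of $\tau_j$.** Without the positive part, the recursion has the solution
$$1-\tau_j^2=\prod_{k>j}(1-e_k^2)-\sum_{k>j}(\varsigma_k-1)\,e_k^2\prod_{j<l<k}(1-e_l^2).\tag{23}$$
The sum is deterministically $O(n^{-1/2})$. The product is $\mathrm{Beta}(m/2,(p-j)/2)$, with mean $r_j$, and its minimum over $j$ tends to $\bar\gamma$ in probability. So the positive part is never active, with probability tending to one.

**Direction of $R\theta$.** The variables $G_j=R_{jj}e_j\sim N(0,1)$ and $C_j=R_{jj}^2-G_j^2\sim\chi^2_{n-j}$ are independent. We have
$$(R\theta)_j=(\varsigma_j-\tau_j^2)_+^{1/2}G_j+\tau_jN_j,$$
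where $(G_j,N_j)$ is standard bivariate normal and independent of the rows and variables with index above $j$.

Put $c_j^2=(1-\tau_j^2/\varsigma_j)_+$ and rotate:
$$B_j=c_jG_j+\sqrt{1-c_j^2}\,N_j,\qquad B_j'=\sqrt{1-c_j^2}\,G_j-c_jN_j .$$
Each $c_j$ depends only on $a$ and higher indices. So $B$ and $B'$ are independent standard normal vectors, independent of $a$. Let $u$ be the direction of $(\sqrt{\varsigma_j}B_j)_j$. This vector equals $R\theta$ whenever the positive part is never active. The claims about $u$ follow.

**Expansion of $\mathsf X$.** For $j=0$, the weights of $\varsigma_k-1$ in (23) are squared coordinates of a uniform unit vector in $\mathbb R^n$. Since $\operatorname{tr}A=0$, the sum is $O_P(1/n)$. Expanding $\log(1-e_k^2)=-\log(1+G_k^2/C_k)$ then gives
$$\tau_0^2=\gamma+\frac1n\sum_kr_k(G_k^2-1)+O_P(1/n).$$
Also $|R\theta|^2=|B|^2+O_P(1)$. Therefore
$$\mathsf X=\frac1{2\gamma\sqrt n}\sum_k\big\{(B_k^2-1)-r_k(G_k^2-1)\big\}+o_P(1).$$

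Substitute $G_k=c_kB_k+\sqrt{1-c_k^2}\,B_k'$. Replacing $c_k^2$ by $r_k$ changes the right side by a martingale sum whose variance tends to zero. Moreover, $n^{-1/2}\sum_kA_kB_k^2=\mathsf Y-\mathsf aa+o_P(1)$. Hence
$$\mathsf X=(\mathsf Y-\mathsf aa)+\Xi+o_P(1).$$
Here $\Xi$ is a multiple of $(|B|^2-p)/\sqrt n$ plus a normalized sum of terms $B_kB_k'$ and $B_k'^2-1$, with bounded deterministic weights. The norm $|B|$ and the vector $B'$ are independent of $(a,u)$. By Lindeberg's theorem, the law of $\Xi$ given $(a,u)$ converges in probability to a fixed normal law.

**Decoupling.** By (22), the law of $\mathsf Y-\mathsf aa$ given $u$ is within $o_P(1)$, in total variation, of $N(0,2\mathsf a)$ conditioned on $[\mathsf Y-\mathsf aM,\ \mathsf Y+\mathsf aM]$. As $n\to\infty$ and then $M\to\infty$, $\mathsf aM-|\mathsf Y|\to\infty$ in probability, so this conditioning disappears. The law of $\mathsf X$ given $u$ thus approaches a nonrandom law, and so does its marginal law. ∎

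### D.3. The perturbed direction adds no information

Let $\mathsf P_{h,a}$ be the law of $(b,U)$ when $b=\kappa_0e^{h/\sqrt n}\chi_nu$, with $u\sim\lambda_a$ independent of $\chi_n$.

**Lemma D.2.** *For fixed $a$, the laws of $U$ under $\{\mathsf P_{h,a}\}_h$ are locally asymptotically normal, with information $1/\mathcal V$.*

*Proof.* Work under $\mathsf P_{0,0}$. The column space $\mathcal S$ of $U$ and $z=Ub/\kappa_0$ have the law (2). Given $(\mathcal S,z)$, the frame $U$ is uniform in $\mathcal S$. So $u=U^\top z/|z|$ is independent of $(\mathcal S,z)$, and $\mathcal S$ has law $P_{\kappa_0}$ under every $\mathsf P_{0,a}$.

The likelihood ratio of $U$ under $\mathsf P_{h,a}$ relative to $\mathsf P_{0,a}$ is $\mathbb E[\Lambda_h\lambda_a\mid U]/\mathbb E[\lambda_a\mid U]$. Put $\varphi=\Lambda_h-\mathbb E[\Lambda_h\mid\mathcal S]$. By Theorem 4.1, it suffices to show that $\mathbb E|\mathbb E[\varphi\lambda_a\mid U]|\to0$.

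The variable $\lambda_a$ has mean one and converges in law to a lognormal variable with mean one. It is therefore uniformly integrable. It is also independent of $\varphi$. So we may replace it by $F(\mathsf Y)$, with $F$ bounded and Lipschitz.

Let $z^1,z^2$ be independent draws given $\mathcal S$, with cosine $r$. Averaging over the frame gives
$$\mathbb E\big(\mathbb E[\varphi F(\mathsf Y)\mid U]\big)^2=\mathbb E\big[\varphi(z^1)\varphi(z^2)\,\Gamma_n(r)\big].$$
Here $\Gamma_n(r)=\mathbb E[F(\mathsf Y^1)F(\mathsf Y^2)]$ for a uniformly rotated pair of unit vectors with cosine $r$.

If $r_n\to r$, then $(\mathsf Y^1,\mathsf Y^2)$ converges to a centered normal pair with variances $2\mathsf a$ and correlation $r^2$. So Proposition C.1 makes $\Gamma_n(r)$ converge in probability to a constant. Finally, $\varphi$ is bounded in $L^4$ and $\mathbb E[\varphi(z^1)\varphi(z^2)]=0$. The display therefore tends to zero. ∎

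### D.4. The Bayes risk

Let $h$ have a smooth, compactly supported density $\varpi$. Use the prior $\theta=\kappa_0e^{h/\sqrt n}\vartheta$, with $\vartheta$ from Lemma D.1. With probability tending to one, $b=b(h+\mathsf X,u)$, where $b(y,u)=\kappa_0\sqrt n\,e^{y/\sqrt n}u$.

For an invariant estimator put $\check h=\sqrt n(\check\kappa-\kappa_0)/\kappa_0$. Its Bayes risk is $\mathbb E\,\mathcal R(\mathsf X,u)+o(1)$, where
$$\mathcal R(x,u)=\int\varpi(y-x)\ \mathbb E_{b(y,u)}\,\mathcal L\big(\kappa_0(\check h-y+x)\big)\,dy .$$
This function is bounded and Lipschitz in $x$, uniformly over $u$ and over estimators. By Lemma D.1 we may make $\mathsf X$ independent of $u$, at a cost that vanishes as $n\to\infty$ and then $M\to\infty$. Since $|R\vartheta|\sim\chi_n$, the resulting model is $\mathsf P_{h,a}$ averaged over $a$.

Revealing $a$ can only lower the Bayes risk. By Lemma D.2, Le Cam's lower bound for Bayes risks, and Fatou's lemma in $a$, the lower limit is at least the Bayes risk for one observation from $N(h,\mathcal V)$. As $\varpi$ is dilated, that risk tends to $\mathbb E\mathcal L(\kappa_0\sqrt{\mathcal V}Z)$ by Anderson's lemma (van der Vaart, 1998, Chapter 8). ∎

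## E. Proof of Theorem 5.1

**The preliminary estimate.** Let $c$ be the cosine between $\iota$ and $z$. By (2),
$$|\Pi\iota|^2/|\iota|^2=c^2+(1-c^2)B,\qquad B\sim\mathrm{Beta}\big((p-1)/2,\ m/2\big).$$
This equals $\gamma+\bar\gamma\varepsilon\bar z(\kappa)^2+O(n^{-1/2})$ in $L^4$. So $\sqrt n\log(\tilde\kappa/\kappa)$ is tight.

**The correction.** Because of the rounding, $\tilde\kappa$ takes one of boundedly many values with probability close to one. It therefore suffices to treat deterministic sequences $\kappa'$ with $\kappa=\kappa'e^{h/\sqrt n}$ and $h$ bounded.

Expand $\log(dP_{\kappa e^{1/\sqrt n}}/dP_\kappa)$ by Theorem 4.1, once around $\kappa$ and once around $\kappa'$. The measures are mutually contiguous, and comparing the expansions gives
$$\Delta_n(\kappa')=\Delta_n(\kappa)+h/\mathcal V+o_P(1).$$
Hence
$$\sqrt n\,\{\log\kappa'+T_n(\kappa')-\log\kappa\}=\mathcal V\Delta_n(\kappa)+o_P(1)\Rightarrow N(0,\mathcal V).$$
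The delta method gives the limit law. It holds along every parameter sequence, so it is uniform for $\kappa$ in compact sets.

**Proof of (1).** The lower bound follows from Theorem 4.2 and the continuity of $\mathcal V$.

For the upper bound, let $\bar\kappa\in[k_1,k_2]$ best fit the equation in Step 1. Then $\bar D=\sqrt n(\bar\kappa-\kappa)$ is uniformly bounded in $L^4$. Project $\hat\kappa$ onto $[\bar\kappa-M/\sqrt n,\ \bar\kappa+M/\sqrt n]$.

If $|\bar D|\le M$, the scaled error is at most $\min\{\sqrt n|\hat\kappa-\kappa|,2M\}$. Otherwise it is at most $2|\bar D|$. The limiting maximum risk is thus at most $\max\kappa^2\mathcal V+C/M^2$. Let $M\to\infty$. ∎

## F. Proof of Proposition 4.3

Regress $\omega g+vg_2$ on $\omega g$. Let $\vartheta$ be the coefficient and $\varrho>0$ the residual mean square. With $u=qw$, (5) becomes
$$\mathcal V=\min_u\Big\{\frac{u^2}{\mathcal I_{11}}+\frac{(1-\vartheta u)^2}\varrho+\frac12\Big(1-\frac ut\Big)^2-\frac\delta2\Big(1-\frac uq\Big)^2\Big\}.\tag{24}$$
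Also, $\mathbb E\mu=\mathbb Ez$ gives $\mathbb Eg=\varepsilon\bar z(\kappa)$. So $J\ge\varepsilon^2\bar z(\kappa)^2$.

**Part 1.** We have $g=\iota\kappa\,\mathbb E[1-\rho'(\kappa z)\mid\omega]$ and $|g_2|\le\kappa^3\,\mathbb E[|z|\mid\omega]$. Hence
$$J\sim\varepsilon\kappa^2/4,\qquad q\sim(\delta-1)J,\qquad\mathcal I_{11}\sim qJ,\qquad\vartheta\to1,\qquad\varrho=O(\kappa^6)=o(qJ).$$
Multiplied by $qJ$, the objective in (24) is
$$\tfrac12u^2+o(1+u^2)+(qJ/\varrho)(1-\vartheta u)^2 .$$
Its minimum tends to $\frac12$, which gives the claim.

**Part 2.** For $\iota=1$, $H$ is a mixture of translates of $\Phi(\cdot/\sqrt v)$, where $\Phi$ is the normal distribution function. By convexity, $\int H'^2/H\le C/\sqrt v$, so $J\le C/\sqrt{qv}$. Together with (4) and the lower bound on $J$, this keeps $v$ in a compact subset of $(0,1)$. Pass to a subsequence along which $v$ converges.

For $\iota=1$,
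$$\omega g+vg_2=\frac{\kappa\,\partial_\kappa H}H=\frac{\phi_v(\omega)}{\kappa H(\omega)}\int y\,\rho''(y)\sinh\Big(\frac{y\omega}{\kappa v}\Big)e^{-y^2/(2\kappa^2v)}\,dy .$$
So $\kappa^2(\omega g+vg_2)-(c_0/v)\,\omega g\to0$ pointwise, where $c_0=\int y^2\rho''(y)\,dy$.

This difference is bounded by $C(1+\omega^4)$. For $|\omega|\le\kappa v/2$, use the display and $H\ge\frac12\Phi(\omega/\sqrt v)$. For larger $|\omega|$, use $\kappa^2\le C\omega^2$, $|g'|\le1/v$ and $g(0)\le2\phi_v(0)$. Dominated convergence gives $\kappa^2\vartheta\to c_0/v$ and $\kappa^4\varrho\to0$.

In the limit $vg_2=-\omega g$, and (12) shows that
$$c_1:=\frac1{\mathcal I_{11}}-\frac{\delta-v^2}{2q^2}>0 .$$
Substituting $u=\kappa^2u'$ in (24) gives $\kappa^{-4}\mathcal V\to c_1(v/c_0)^2\in(0,\infty)$. Every sequence has such a subsequence, so $\mathcal V\asymp\kappa^4$.

**Part 3.** By (4), $v=O(1/\delta)$. Hence $\vartheta=1+O(1/\delta)$, $\varrho=O(\delta^{-2})$ and $\mathcal I_{11}\to\varepsilon\kappa^2\,\mathbb E[Z^2\rho''(\kappa Z)]$.

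The second term of (24) is at least $c\delta^2(u-1/\vartheta)^2$. The last is at least $-C\delta(u-1/\vartheta)^2-C/\delta$. Comparing with the value at $u=1/\vartheta$ gives $\mathcal V=1/\mathcal I_{11}+\frac12+o(1)$. ∎
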